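# Sharp degree requirements for two-level preconditioners with polynomial virtual coarse spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the degree $k$ must be when the harmonic extensions in a virtual coarse space are replaced by polynomials. The setting is the two-level overlapping additive Schwarz method for lowest-order discontinuous or conforming virtual elements in two dimensions. We assume quasi-uniform meshes, uniformly Lipschitz subdomains with well-separated vertices, and a quasi-monotone coefficient that is constant on each subdomain. Let $H$, $h$ and $\delta$ be the subdomain size, the mesh size and the overlap. For the usual elliptic projection with $2\le k\le (H/h)^{1/2}$, we prove the condition number bound $C(H/\delta+H/(hk^2))$. The second term can be replaced by $H/(hk^3)$ for convex subdomains, and by $H/(\delta hk^3)^{1/2}$ if the coefficient is also constant. Explicit examples attain all three bounds. In particular, for a fixed degree the condition number can grow linearly in $H/h$, so the logarithmic bound stated in earlier work does not hold for the projected coarse space. We also show that polynomials of least discrete energy, with untruncated edge values, give $C(H/\delta+H/(hk^3))$ without convexity, and that no choice of polynomials does better in the worst case. The degree that guarantees a condition number $O(H/\delta)$ is therefore of order $(\delta/h)^{1/2}$ for the projection and $(\delta/h)^{1/3}$ for the best polynomials.

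## 1. Introduction

In this paper we study the cost of avoiding harmonic extensions in overlapping Schwarz preconditioners for virtual element methods (VEM). On a Lipschitz polygon $\Omega\subset\mathbb R^2$, with a positive piecewise constant coefficient $\rho$, we seek $u\in H^1_0(\Omega)$ such that
$$\int_\Omega\rho\,\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in H_0^1(\Omega).\tag{1.1}$$

Dohrmann and Widlund [11] introduced a coarse space for irregular subdomains with one function per subdomain vertex. These functions are given explicitly on the interface and are discrete harmonic in the subdomains. Calvo [7, 8] proposed to keep the interface values and to take the interior values from a projection onto polynomials of degree $k\ge2$, which avoids the subdomain solves. Calvo and Herrera [9] carried this construction over to discontinuous VEM, with the stated bound $C(1+\log(H/h))(1+H/\delta)$. Its use in three dimensions is suggested in [1].

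A polynomial does not in general match the interface values, and the mismatch is absorbed by a single layer of elements. This raises the question of how large $k$ has to be. To our knowledge it has not been addressed. It is known that a constant in each subdomain, as in the additive average Schwarz method [5], costs a factor $H/h$. The same factor appears in the stability bound of [3] for broken polynomials of fixed degree. On the other hand, the bounds for small coarse spaces in [12], which include a bound without logarithms for quasi-monotone coefficients, and the recent high-order theory in [4] use exact discrete harmonic extensions.

Under the assumptions of Section 2, our contributions are as follows. (i) We prove bounds for the projected coarse space that are explicit in $k$, for $k^2\le H/h$, and contain no logarithm. (ii) We prove matching worst-case lower bounds. They show that the required degree is governed by the number $\delta/h$ of overlap layers. (iii) We deduce that the logarithmic bound of [9] fails for the projected space for every fixed $k$, even for the Laplacian. (iv) We give a computable choice of polynomials that has the best possible worst-case order.

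Section 2 contains the notation and the discretization. The preconditioner and the main results are presented in Section 3. We prove the upper bounds in Section 4 and the lower bounds in Section 5, and close with some remarks in Section 6.

## 2. Discontinuous virtual methods

### 2.1. Notation and assumptions

We write $\|\cdot\|_{\mathcal O}$ for the $L^2(\mathcal O)$ norm, and $\|\cdot\|_{s,\mathcal O}$ and $|\cdot|_{s,\mathcal O}$ for the $H^s(\mathcal O)$ norm and seminorm. The space of polynomials of total degree at most $k$ is $\mathcal P_k$.

Let $\mathcal T_h$ be a polygonal mesh, in which a hanging node counts as a node of every element that contains it. The subdomains $\Omega_1,\dots,\Omega_N$ are simply connected unions of elements, and $\rho=\rho_i$ on $\Omega_i$. The *subdomain edges* are the arcs that a subdomain shares with one neighbor or with one side of $\Omega$. Their endpoints form the set $S$ of *subdomain vertices*. We set $S_i=S\cap\partial\Omega_i$ and $\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$. For a fixed $\gamma>0$ we assume the following.

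- **A1.** Each element has diameter at most $h$ and is star-shaped with respect to a ball of radius $\gamma h$. Its nodes are at least $\gamma h$ apart.
- **A2.** The domains $H^{-1}\Omega_i$ have diameters in $[\gamma,1/\gamma]$ and uniformly bounded Lipschitz character. The points of $S_i$ are at least $\gamma H$ apart.
- **A3.** The coefficient is quasi-monotone [13, 9]. That is, among the elements around a node, each one starts a path through shared edges along which $\rho$ does not decrease. For an interior node, all these paths end at the same element. For a boundary node, they end at elements with an edge on $\partial\Omega$ that contains the node.

The constants $c$ and $C$, and those hidden in $\lesssim$ and $\approx$, may depend on the constants in A1–A2, the shape of $\Omega$, and the stabilization and penalty parameters. They do not depend on $N$, $H$, $h$, $\delta$, $k$ or $\rho$.

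### 2.2. The discretization

The local space $V^E$ consists of the harmonic functions on $E$ whose trace is continuous and linear on each edge. Let $V_h=\prod_EV^E$, and let $I^h$ be the nodal interpolant. We use the weighted interior penalty form of [9],
$$B_h(u,v)=\sum_E\hat a^E(u,v)-\sum_e\int_e\bigl(\sigma_e(u)[v]+\sigma_e(v)[u]\bigr)+\sum_e\frac{\gamma_h\rho_e}{|e|}\int_e[u][v].$$
Here $\hat a^E$ is the stabilized VEM form, which satisfies $\hat a^E(v,v)\approx\rho_E|v|_{1,E}^2$. The number $\rho_e$ is the harmonic mean of $\rho$ across $e$, and $\sigma_e(u)$ is $\rho_e$ times the average normal derivative of the elementwise linear projection of $u$. One-sided values are used on $\partial\Omega$.

For a fixed, sufficiently large $\gamma_h$, it holds on $V_h$ that [9, Lemmas 3.2 and 3.3]
$$B_h(v,v)\approx\|v\|_{1,h}^2:=\sum_E\rho_E|v|^2_{1,E}+\sum_e\frac{\rho_e}{|e|}\|[v]\|_e^2.\tag{2.1}$$
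We also use the standard equivalences [10]
$$|v|^2_{1,E}\approx\sum_{x,y}|v(x)-v(y)|^2,\qquad \|v\|_E^2\approx h^2\sum_x|v(x)|^2,\qquad v\in V^E,\tag{2.2}$$
where $x$ and $y$ run over the nodes of $E$.

All statements and proofs below apply equally to the conforming method, in which $V_h$ is replaced by $V_h\cap H^1_0(\Omega)$.

## 3. Two level overlapping Schwarz methods

### 3.1. Interface values

For $\nu\in S$, let $g_\nu$ vanish on the subdomain edges that do not end at $\nu$. On an edge with endpoints $\nu$ and $\nu'$, set
$$g_\nu(x)=\frac{(x-\nu')\cdot(\nu-\nu')}{|\nu-\nu'|^2}.\tag{3.1}$$
In [7, 9] the nodal values of $g_\nu$ are truncated to $[0,1]$. We allow either convention, except in Theorem 3.3. Truncation is inactive for convex subdomains and in all our examples. In both cases $\sum_\nu g_\nu=1$. The virtual coarse function $\psi_\nu$ is the harmonic extension of $g_\nu$ into each subdomain.

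### 3.2. Extension operators

Given $g$ on $\partial\Omega_i$ and $p\in\mathcal P_k$, let $X_i(g,p)$ be the continuous virtual element function on $\Omega_i$ with nodal values $g$ on $\partial\Omega_i$ and $p$ at the interior nodes. We consider coarse spaces
$$V_0=\operatorname{span}\{\Phi_\nu:\nu\in S\cap\Omega\},\qquad \Phi_\nu|_{\Omega_i}=X_i(g_\nu,p_{\nu,i}),$$
with two choices of the polynomials.

- The *projected space* $V_0^\Pi$ is the range of the operator $R_0^T$ of [9, Section 4.3]. Here $p_{\nu,i}=\Pi_k\psi_\nu$, where $\Pi_k\psi\in\mathcal P_k$ has the same mean on $\Omega_i$ as $\psi$ and minimizes $|\psi-\Pi_k\psi|_{1,\Omega_i}$.
- In the *least-energy space* $V_0^{\min}$, the polynomial $p_{\nu,i}$ minimizes $\sum_{E\subset\Omega_i}\hat a^E(\Phi_\nu,\Phi_\nu)$. This applies the familiar principle of energy minimization [20] to $(k+1)(k+2)/2$ unknowns, and does not require $\psi_\nu$.

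In both cases $\Phi_\nu$ is uniquely determined and depends linearly on $g_\nu$. Constants are reproduced, so $\sum_{\nu\in S}\Phi_\nu=1$.

To cover every possible choice of polynomials, let $W_k$ be the space of all functions that equal $X_i(g,p_i)$ on each $\Omega_i$, for some $g\in\operatorname{span}\{g_\nu:\nu\in S\cap\Omega\}$ and arbitrary $p_i\in\mathcal P_k$.

### 3.3. Local spaces

Throughout the paper, $h\le\delta\le H/4$. The overlapping subdomain $\Omega_i'$ is formed by the elements at distance less than $\delta$ from $\Omega_i$. The space $V_i\subset V_h$ consists of the functions that vanish outside $\Omega_i'$ and at the nodes of $\partial\Omega_i'\cap\Omega$.

### 3.4. Algorithm and main results

Let $P_i$ be the $B_h$-orthogonal projection onto $V_i$, and let $\kappa(V_0)$ be the condition number of $P_{ad}=\sum_{i=0}^NP_i$.

**Theorem 3.1.** *Assume A1–A3 and $2\le k\le(H/h)^{1/2}$.*

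*(a) It holds that*
$$\kappa(V_0^\Pi)\lesssim\frac H\delta+\frac{H}{hk^2}.$$

*(b) If the subdomains are convex, then*
$$\kappa(V_0^\Pi)\lesssim\frac H\delta+\frac{H}{hk^3}.$$

*(c) If the subdomains are convex and $\rho\equiv1$, then*
$$\kappa(V_0^\Pi)\lesssim\frac H\delta+\frac{H}{(\delta hk^3)^{1/2}}.$$

The next theorem refers to two partitions of the unit square that are constructed in Section 5. They satisfy A1–A3 with absolute constants and allow arbitrarily large $H/h$.

**Theorem 3.2.** *Let $k\ge2$.*

*(a) On the sawtooth partition, whose teeth have size of order $H/k$, let $\rho\equiv1$, $k^2\le H/h$ and $H^{-2}\ge\delta/h$. Then*
$$\kappa(V_0^\Pi)\gtrsim \frac H\delta+\frac H{hk^2}.$$

*(b) On the brick partition with $36$ rectangles, there is a quasi-monotone coefficient with values $1$ and $H/h$ such that*
$$\kappa(V_0)\gtrsim \frac H\delta+\frac H{hk^3}\qquad\text{for every subspace }V_0\subset W_k.$$

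*(c) On the brick partition with $\rho\equiv1$ and $H^{-2}\ge\delta/h$,*
$$\kappa(V_0)\gtrsim \frac H\delta+\frac H{(\delta hk^3)^{1/2}}\qquad\text{for every subspace }V_0\subset W_k.$$

The least-energy space reaches the limit set by Theorem 3.2(b) without convexity.

**Theorem 3.3.** *Assume A1–A3 and $k\ge2$, and use (3.1) without truncation. Then*
$$\kappa(V_0^{\min})\lesssim\frac H\delta+\frac H{hk^3}.$$
*If, in addition, every $\Omega_i$ is convex with angles at most $\pi-\gamma$ at all points of $S_i$, then $k^{-3}$ can be replaced by $e^{-ck}$.*

**Remark 3.4.** For fixed $k$ and $H/\delta$, each part of Theorem 3.2 gives algebraic growth in $H/h$. Hence [9, Theorem 4.2] does not hold as stated. The step that fails is the logarithmic energy bound for $R_0^T$ in [9, Lemma 5.9], quoted there from [7, Lemma 5.7]. Lemmas 5.2 and 5.3 below give counterexamples to it. The variant with discrete harmonic extensions is not affected.

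## 4. Technical tools

### 4.1. Known estimates

Let $D=H^{-1}\Omega_i$, and let $D_t$ be the set of its points within distance $t$ of $\partial D$. The following estimates hold uniformly under A2.

The trace and strip inequalities (cf. [21, Chapter 3]) read
$$\|z\|^2_{\partial D}\lesssim\|z\|_D\|z\|_{1,D},\qquad\|z\|^2_{D_t}\lesssim t\|z\|^2_{\partial D}+t^2|z|^2_{1,D}.\tag{4.1}$$
Markov's inequality [15] states that
$$|q|_{1,D}\lesssim k^2\|q\|_D\qquad\forall q\in\mathcal P_k.\tag{4.2}$$
By Sobolev extension and [2], for $s\in\{3/2,3\}$ and $z\in H^s(D)$ there is $q\in\mathcal P_k$ with
$$k\|z-q\|_D+\|z-q\|_{1,D}\lesssim k^{1-s}\|z\|_{s,D}.\tag{4.3}$$
Since $k\ge2$, the norm $\|z\|_{3,D}$ can be replaced by $|z|_{3,D}$.

Finally, we use a theorem of Jerison and Kenig [18, 19]. Let $z\in H^1(D)$ be harmonic. If its tangential derivative $\partial_sz$ or its normal derivative $\partial_nz$ belongs to $L^2(\partial D)$, then both do, and
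$$\|\nabla z\|_{1/2,D}\lesssim\|\partial_sz\|_{\partial D}\approx\|\partial_nz\|_{\partial D}.\tag{4.4}$$

The next lemma follows from (2.2) by summing jumps along the paths of A3. It does not involve the coarse space.

**Lemma 4.1** ([9, Lemma 5.6]). *For $u\in V_h$, let $\chi\in V_h\cap H^1_0(\Omega)$ equal the $\rho$-weighted average of the values of $u$ at each interior node. Then*
$$\sum_E\rho_E\bigl(h^{-2}\|u-\chi\|_E^2+|\chi|^2_{1,E}\bigr)\lesssim\|u\|^2_{1,h}.$$

### 4.2. Stable decomposition

In the first bound below, the energy of the coarse basis is added to $H/\delta$, as in Graham, Lechner and Scheichl [16]. The second bound exploits the reproduction of affine functions.

**Lemma 4.2.** *For $V_0\in\{V_0^\Pi,V_0^{\min}\}$, let $\Lambda=1+\max_{\nu\in S,\,i}|\Phi_\nu|^2_{1,\Omega_i}$. Then*
$$\kappa(V_0)\lesssim H/\delta+\Lambda.$$
*If $\rho\equiv1$ and $\sum_{\nu\in S}\ell(\nu)\Phi_\nu=\ell$ for all $\ell\in\mathcal P_1$, then*
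$$\kappa(V_0)\lesssim H/\delta+(\Lambda H/\delta)^{1/2}.$$

*Proof.* By (2.1) and finite overlap, $\lambda_{\max}(P_{ad})\lesssim1$. By [21, Theorem 2.7], it remains to find a stable decomposition of $u\in V_h$.

Let $d_i=\max\{0,1-\operatorname{dist}(\cdot,\Omega_i)/\delta\}$ and $\theta_i=d_i/\sum_jd_j$. Given $u_0\in V_0$, set $w=u-u_0$ and $u_i=I^h(\theta_iw)\in V_i$, so that $u=\sum_{i=0}^Nu_i$. The nodal jumps of $u_i$ are those of $w$ multiplied by $\theta_i\in[0,1]$, and (2.2) gives
$$|u_i|^2_{1,E}\lesssim|w|^2_{1,E}+\|\nabla\theta_i\|^2_{L^\infty(E)}\|w\|_E^2.$$
Here $|\nabla\theta_i|\lesssim1/\delta$, and for $E\subset\Omega_j$ the last term occurs only within distance $2\delta$ of $\partial\Omega_j$. Write $w=(u-\chi)+(\chi-u_0)$. Applying Lemma 4.1 to the first part and the strip inequality to the second, we obtain
$$\sum_{i=0}^N\|u_i\|^2_{1,h}\lesssim\|u\|^2_{1,h}+\sum_i\rho_i\Bigl(|u_0|^2_{1,\Omega_i}+\frac1\delta\|\chi-u_0\|^2_{\partial\Omega_i}\Bigr).\tag{4.5}$$

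For the first bound, let $\bar\chi_i$ be the mean of $\chi$ on $\Omega_i$. For an interior vertex $\nu$, let $\alpha_\nu$ be the mean of $\chi$ on the subdomain in which the paths of A3 end. Set $\alpha_\nu=0$ on $\partial\Omega$ and $u_0=\sum_\nu\alpha_\nu\Phi_\nu$.

Subdomain edges have length of order $H$. The trace and Poincaré inequalities therefore give $|\bar\chi_i-\bar\chi_j|\lesssim|\chi|_{1,\Omega_i}+|\chi|_{1,\Omega_j}$ if the two subdomains share an edge, and $|\bar\chi_j|\lesssim|\chi|_{1,\Omega_j}$ if $\Omega_j$ has an edge on $\partial\Omega$. Following the monotone paths, we find that $m_i=\max_{\nu\in S_i}|\alpha_\nu-\bar\chi_i|$ satisfies
$$\sum_i\rho_im_i^2\lesssim\sum_j\rho_j|\chi|^2_{1,\Omega_j}\lesssim\|u\|^2_{1,h}.$$
On $\Omega_i$ we have $u_0-\bar\chi_i=\sum_{\nu\in S_i}(\alpha_\nu-\bar\chi_i)\Phi_\nu$. Since $|g_\nu|\lesssim1$, it follows that
$$|u_0|^2_{1,\Omega_i}\lesssim\Lambda m_i^2,\qquad\|\chi-u_0\|^2_{\partial\Omega_i}\lesssim H\bigl(|\chi|^2_{1,\Omega_i}+m_i^2\bigr).$$
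The first bound now follows from (4.5).

For the second bound, let $L\ge H$. Cut off $\chi$ within distance of order $L$ from $\partial\Omega$, using Hardy's inequality, and mollify at scale $L$. This gives $z\in H^2(\Omega)\cap H_0^1(\Omega)$ with
$$L^{-1}\|\chi-z\|_\Omega+|z|_{1,\Omega}+L|z|_{2,\Omega}\lesssim|\chi|_{1,\Omega}.$$
Take $u_0=\sum_\nu z(\nu)\Phi_\nu$. On $\Omega_i$, choose $\ell\in\mathcal P_1$ with $\|z-\ell\|_{L^\infty(\Omega_i)}+|z-\ell|_{1,\Omega_i}\lesssim H|z|_{2,\Omega_i}$. Since $u_0-\ell=\sum_{\nu\in S_i}(z-\ell)(\nu)\Phi_\nu$ there,
$$|u_0|^2_{1,\Omega_i}\lesssim|z|^2_{1,\Omega_i}+\Lambda H^2|z|^2_{2,\Omega_i},\qquad\|z-u_0\|^2_{\partial\Omega_i}\lesssim H^3|z|^2_{2,\Omega_i}.$$
The trace inequality gives $\sum_i\|\chi-z\|^2_{\partial\Omega_i}\lesssim(L^2/H)|\chi|^2_{1,\Omega}$. Hence the right-hand side of (4.5) is at most
$$C\Bigl(\frac{L^2}{H\delta}+\frac{\Lambda H^2}{L^2}\Bigr)\|u\|^2_{1,h}.$$
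We conclude by choosing $L^2=H^2\max\{1,(\Lambda\delta/H)^{1/2}\}$. ∎

### 4.3. The energy of the coarse functions

The $H^1$ seminorm is invariant under dilations. In this subsection we therefore take $H=1$, and write $D=\Omega_i$ and $X=X_i$. Let $g=\sum_{\nu\in S_i}\alpha_\nu g_\nu$ with $|\alpha_\nu|\le1$, so that $|g|+|\partial_sg|\lesssim1$. Let $\psi$ be its harmonic extension, and let $r(x)=\operatorname{dist}(x,S_i)$.

**Lemma 4.3.** *Let $k^2h\le1$, and let $p\in\mathcal P_k$ satisfy $|p|_{1,D}\lesssim1$. Then*
$$|X(g,p)|^2_{1,D}\lesssim1+h^{-1}\|g-p\|^2_{\partial D}.$$
*If $h$ is below a fixed constant, then also $h^{-1}\|g-p\|^2_{\partial D}\lesssim1+|X(g,p)|^2_{1,D}$.*

*Proof.* Write $X(g,p)=I^hp+z$, where $z$ equals $g-p$ at the boundary nodes and vanishes at the other nodes. By (2.2), the Sobolev embedding on each element, and (4.2),
$$|I^hp|_{1,D}\lesssim|p|_{1,D}+h|p|_{2,D}\lesssim1.$$

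Let $Z$ be the sum of $|g-p|^2$ over the boundary nodes. By (2.2), $|z|^2_{1,D}\lesssim Z$. For small $h$, the interior cone condition joins each boundary node to an interior node through a bounded number of elements. In that case also $Z\lesssim|z|^2_{1,D}$.

By the one-dimensional Sobolev inequality on each fine edge, each of the numbers $Z$ and $h^{-1}\|g-p\|^2_{\partial D}$ is bounded by a constant times the other plus $Ch\|\partial_s(g-p)\|^2_{\partial D}$. By (4.1) and (4.2), this last term is $O(h+hk^2)=O(1)$. ∎

**Lemma 4.4.** *Let $K=D$ if $D$ is convex, or let $K$ be a disc of fixed radius that contains a unit neighborhood of $D$. Let $G$ be smooth in $K\setminus S_i$, with $|\nabla^jG|\lesssim r^{1-j}$ for $j=2,3$. Then there is $q\in\mathcal P_k$ with*
$$k\|G-q\|_K+\|G-q\|_{1,K}\lesssim k^{-1}.$$

*Proof.* Let $t=c/k$, with $c$ so small that the sets $K\cap B(\nu,2t)$, $\nu\in S_i$, are disjoint sectors or discs. Let $\ell_\nu$ be the linear Taylor polynomial of $G$ at a point of $K$ at distance $t$ from $\nu$. Integration along arcs and radii gives
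$$|\nabla(G-\ell_\nu)|\lesssim1+|\log(r/t)|,\qquad|G-\ell_\nu|\lesssim t\qquad\text{in }K\cap B(\nu,2t).$$
Let $\zeta_\nu$ be a standard cutoff that equals one on $B(\nu,t)$ and is supported in $B(\nu,2t)$. Then $G_t=G-\sum_\nu\zeta_\nu(G-\ell_\nu)$ is affine on each $K\cap B(\nu,t)$, and
$$\|G-G_t\|_K\lesssim t^2,\qquad|G-G_t|_{1,K}\lesssim t,\qquad|G_t|^2_{3,K}\lesssim t^{-2}+\int_t^\infty r^{-3}\,dr\lesssim t^{-2}.$$
It remains to apply (4.3) on $K$ to $G_t$, with $s=3$. ∎

**Lemma 4.5.** *The error $\varepsilon=\psi-\Pi_k\psi$ satisfies*
$$|\varepsilon|^2_{1,D}\lesssim\|\varepsilon\|_{\partial D}\lesssim k^{-1/2}|\varepsilon|_{1,D}.\tag{4.6}$$
*Moreover, $\|\varepsilon\|^2_{\partial D}\lesssim k^{-2}$, and $\|\varepsilon\|^2_{\partial D}\lesssim k^{-3}$ if all subdomains are convex.*

*Proof.* By orthogonality, Green's formula and (4.4),
$$|\varepsilon|^2_{1,D}=(\nabla\psi,\nabla\varepsilon)_D=\int_{\partial D}\varepsilon\,\partial_n\psi\lesssim\|\varepsilon\|_{\partial D}.$$

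For the second inequality we use duality. Let $z$ have zero mean, constant Laplacian and $\partial_nz=\varepsilon$. Subtracting a quadratic polynomial and using (4.4), we get $\|z\|_{3/2,D}\lesssim\|\varepsilon\|_{\partial D}$. Since $\varepsilon$ has zero mean in $D$, the polynomial $q$ of (4.3) gives
$$\|\varepsilon\|^2_{\partial D}=(\nabla(z-q),\nabla\varepsilon)_D\lesssim k^{-1/2}\|\varepsilon\|_{\partial D}\,|\varepsilon|_{1,D}.$$
This proves (4.6). By (4.3) and (4.4) we have $|\varepsilon|_{1,D}\lesssim k^{-1/2}$, which yields the bound $k^{-2}$.

If all subdomains are convex, the subdomain edges are segments. Near a vertex, $D$ is a sector $\{\xi\in\mathbb C:|\xi|<r_0,\ 0<\arg\xi<\omega\}$ with $c\le r_0\le1$ and $c\le\omega\le\pi$. With $\lambda=\pi/\omega$, set
$$Y(\xi)=\frac{\operatorname{Im}(\xi-\xi^\lambda)}{\sin\omega}\quad(\omega<\pi),\qquad Y(\xi)=-\frac{\operatorname{Im}(\xi\log\xi)}{\pi}\quad(\omega=\pi).$$
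This harmonic function vanishes on one side of the sector and equals $|\xi|$ on the other. The quotient $(\lambda-1)/\sin\omega$ is bounded. Hence $|Y|\lesssim1$ and $|\nabla^jY|\lesssim|\xi|^{1-j}$ for $j=2,3$, uniformly in $\omega$.

Subtract from $\psi$ a constant and bounded multiples of $Y$ and of its mirror image, so that the remainder vanishes on both sides. The remainder is $\sum_{n\ge1}c_n\operatorname{Im}(\xi/r_0)^{n\lambda}$ with $|c_n|\lesssim1$, and it satisfies the same derivative bounds for $|\xi|\le r_0/2$. Away from the vertices, Schwarz reflection bounds the derivatives of $\psi$.

Thus Lemma 4.4 applies to $\psi$ and gives $|\varepsilon|_{1,D}\lesssim k^{-1}$. The bound $k^{-3}$ follows from (4.6). ∎

On a rough subdomain, it is better to approximate a different extension of $g$.

**Lemma 4.6.** *If (3.1) is not truncated, there is $p\in\mathcal P_k$ with $|p|_{1,D}\lesssim1$ and $\|g-p\|^2_{\partial D}\lesssim k^{-3}$. Under the additional assumption of Theorem 3.3, $k^{-3}$ can be replaced by $e^{-ck}$.*

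*Proof.* On each subdomain edge, $g$ is the restriction of an affine function with bounded gradient. By A2, arc length on $\partial D$ is comparable with Euclidean distance. Hence $g$ is Lipschitz, and points $x$ and $y$ on different subdomain edges of $D$ satisfy $|x-y|\gtrsim r(x)$.

Let $K$ be the disc of Lemma 4.4. Take a Whitney partition of unity $\{\phi_Q\}$ of $K\setminus S_i$, subordinate to discs $Q=B(x_Q,cr(x_Q))$ of bounded overlap, with $|\nabla^j\phi_Q|\lesssim r^{-j}$. For small $c$, each $Q$ meets at most one subdomain edge of $D$. Let $\ell_Q$ be the affine function of that edge. If there is no such edge, let $\ell_Q$ be the value of $g$ at the vertex nearest to $x_Q$.

Then $G=\sum_Q\phi_Q\ell_Q$ equals $g$ on $\partial D$. If $x\in Q$ and $\nu$ is the vertex nearest to $x$, then $|\ell_Q(x)-g(\nu)|\lesssim r(x)$. It follows that $|\nabla^jG|\lesssim r^{1-j}$ for $j=1,2,3$. Lemma 4.4 provides $p$ with $|p|_{1,K}\lesssim1$, and (4.1) gives $\|g-p\|^2_{\partial D}\lesssim k^{-2}k^{-1}$.

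Under the additional assumption, $g$ is the trace of a combination of Wachspress coordinates [14]. This is a rational function $w/W$, where $w$ and $W$ have bounded degree and $W>0$ on $\overline D$. The admissible polygons form a compact family up to translation. We can therefore normalize so that $c\le W\le1$ on $\overline D$, with $w$ and $W$ uniformly bounded in $C^1(\overline D)$. The polynomial $p=(w/W)\bigl(1-(1-W)^j\bigr)$, with $j=\lfloor c'k\rfloor$ and $c'$ small, has the required properties. ∎

*Proof of Theorem 3.1.* We have $|\Pi_k\psi|_{1,D}\le|\psi|_{1,D}\lesssim1$. Lemmas 4.3 and 4.5 give $\Lambda\lesssim1+H/(hk^2)$ in general, and $\Lambda\lesssim1+H/(hk^3)$ for convex subdomains. Parts (a) and (b) follow from the first bound of Lemma 4.2.

For convex subdomains the edges are straight, so $\sum_\nu\ell(\nu)g_\nu=\ell$ for $\ell\in\mathcal P_1$. The harmonic extension, $\Pi_k$ and $I^h$ all preserve $\ell$. The second bound of Lemma 4.2 then gives (c). ∎

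*Proof of Theorem 3.3.* If $k^2\le H/h$, minimality and Lemmas 4.3 and 4.6 give $\Lambda\lesssim1+k^{-3}H/h$, or $\Lambda\lesssim1+e^{-ck}H/h$ under the additional assumption. For larger $k$, comparison with the degree $\lfloor(H/h)^{1/2}\rfloor\ge2$ gives $\Lambda\lesssim1$. We conclude by Lemma 4.2. ∎

## 5. Examples and lower bounds

In this section $\Omega=(0,1)^2$, $H=1/n$, $H/h$ is an integer, and $\rho\ge1$. The fine mesh consists of squares of side $h$, each cut into four triangles by its diagonals.

For $\phi\in L^2(\Gamma)$, let $F(v)=\int_\Gamma\phi v$, where $v$ on $\Gamma$ means the average of its two traces. For a subspace $W\subset V_h$, let $\|F\|_W$ be the norm of $F$ on $(W,\|\cdot\|_{1,h})$.

**Lemma 5.1.** *For every coarse space $V_0$ and every such $F\neq0$,*
$$\kappa(V_0)\gtrsim\frac{\|F\|^2_{V_h}}{\|F\|^2_{V_0}+\sum_{i=1}^N\|F\|^2_{V_i}},\qquad\sum_{i=1}^N\|F\|^2_{V_i}\lesssim\delta\|\phi\|^2_\Gamma.$$

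*Proof.* If the dual norms are taken with respect to $B_h$, the numerator and the denominator are the quadratic forms of the inverse stiffness matrix and of the preconditioner, evaluated at $F$. Their quotient is at most $1/\lambda_{\min}(P_{ad})$. Since $\lambda_{\max}(P_{ad})\ge1$, the first bound follows from (2.1).

Let $v\in V_i$, and let $\chi$ be given by Lemma 4.1. It vanishes outside $\Omega_i'$, and we extend it by zero to $\mathbb R^2$. By (2.2), $\|v-\chi\|^2_\Gamma\lesssim h\|v\|^2_{1,h}$.

The set $\Gamma\cap\Omega_i'$ lies within distance $2\delta$ of $\partial\Omega_i$. By the exterior cone condition, it can be covered by discs of radius $C\delta$ and bounded overlap, each containing a disc of radius $\delta$ on which $\chi=0$. (If $\delta\approx H$, one disc suffices.) The trace and Friedrichs inequalities on these discs give $\|\chi\|^2_\Gamma\lesssim\delta|\chi|^2_{1,\Omega}$. Hence $\|F\|^2_{V_i}\lesssim\delta\|\phi\|^2_{\Gamma\cap\Omega_i'}$, and we sum over $i$. ∎

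In every example below, some subdomain edge contains a segment of length of order $H$ that has a neighborhood of width $cH$ in $\Omega$ where $\rho=1$. Let $\phi$ be the Legendre polynomial of degree two on this segment, and zero elsewhere. Then $F=0$ on $W_k$. Testing with the interpolant of a smooth local extension of this polynomial gives $\|F\|_{V_h}\gtrsim H$ when $h/H$ is small. Lemma 5.1, together with $\kappa\ge1$ for the remaining values of $h/H$, yields
$$\kappa(V_0)\gtrsim H/\delta\qquad\forall\,V_0\subset W_k.\tag{5.1}$$
For the classical coarse space, this bound is due to Brenner [6].

### 5.1. The brick partition

Let $n\ge8$ be even. For $0\le b<n$, cut the row $bH<y<(b+1)H$ at the points $x=aH$ with $a\equiv b\pmod2$. The subdomains are $2H\times H$ bricks, with squares at the ends of the odd rows. Every interior vertex $(aH,bH)$ is the midpoint of a long side of one brick.

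For $u_0\in W_k$ with vertex values $\alpha_{a,b}$, define
$$J_{a,b}=\alpha_{a+1,b}-2\alpha_{a,b}+\alpha_{a-1,b},\qquad1\le a,b\le n-1.$$

**Lemma 5.2.** *If $\mu=H/(hk^3)$ exceeds a fixed constant $\mu_0$, then*
$$|u_0|^2_{1,\Omega}\gtrsim\mu\sum_{a,b}J_{a,b}^2\qquad\forall u_0\in W_k.$$

*Proof.* For even $j\ge2$, the Legendre polynomials satisfy
$$\int_{-1}^1|x|L_j(x)\,dx=-\frac{2L_j(0)}{(j-1)(j+2)},\qquad L_j(0)^2\approx\frac1j.$$
The squared orthonormal coefficients of $|x|$ are thus of order $j^{-4}$ for even $j$. By scaling, on any interval $I=(-t,t)$ with $1/2\le t\le1$,
$$\bigl\||x|-q\bigr\|_I\gtrsim k^{-3/2}\qquad\forall q\in\mathcal P_k(I).\tag{5.2}$$

Scale so that $H=1$, and place the brick under consideration above the side $[-1,1]\times\{0\}$. On this side, $u_0$ is an affine function plus $J|x|/2$, where $J=J_{a,b}$. We may assume $J\ne0$. At the nodes $(x_j,h)$, with $x_j=jh$ and $|x_j|\le t:=1-h$, the function $u_0$ agrees with a polynomial of degree at most $k$ in $x_j$. Applying (2.2) to the vertical edges between the two rows of nodes, we find $q\in\mathcal P_k(I)$ such that the energy of $u_0$ on the brick is at least $cJ^2A/h$, where
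$$A=h\sum_j\bigl(|x_j|-q(x_j)\bigr)^2.$$

The function $|x|$ equals its piecewise linear interpolant. With $d=\||x|-q\|_I$, the interpolation estimate and Markov's inequality on $I$ therefore give
$$d\le A^{1/2}+Ch^2\|q''\|_I\le A^{1/2}+Ch^2k^4(1+d).$$
Since $h^2k^4=\mu^{-2}k^{-2}$, (5.2) implies $A\gtrsim k^{-3}$ when $\mu_0$ is large. We sum over the vertices, using each brick at most twice. ∎

*Proof of Theorem 3.2(b).* By (5.1), we may assume $\mu\ge\mu_0$. Let $n=8$, which gives $N=36$. Set $\rho=H/h$ on the union of two bricks $R=(2H,6H)\times(4H,5H)$, and $\rho=1$ elsewhere. This coefficient satisfies A3. Let $\phi=1$ on the common side of the two bricks, and $\phi=0$ elsewhere.

Testing with the interpolant of a fixed Lipschitz function that equals one on $R$ and vanishes on $\partial\Omega$ gives $\|F\|_{V_h}\gtrsim1$.

Each $\Omega_i'$ has width at most $3H$. Hence, for $v\in V_i$, the function $\chi$ of Lemma 4.1 vanishes on at least a quarter of $R$. The trace and Friedrichs inequalities on $R$ give
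$$F(v)^2\lesssim h^{-1}\|v-\chi\|^2_R+|\chi|^2_{1,R}\lesssim(h/H)\|v\|^2_{1,h}\le\mu^{-1}\|v\|^2_{1,h}.$$

Finally, let $u_0\in W_k$. Since $\alpha_{0,b}=\alpha_{n,b}=0$ and $n$ is fixed, $F(u_0)^2\lesssim\sum J^2_{a,b}$. Lemma 5.2 gives $\|F\|^2_{V_0}\lesssim1/\mu$, and Lemma 5.1 yields $\kappa(V_0)\gtrsim\mu$. ∎

*Proof of Theorem 3.2(c).* Let $\tau=(\mu\delta/H)^{1/2}$. We must show that $\kappa(V_0)\gtrsim\tau H/\delta$. By (5.1), we may assume $\tau\ge1$ and $\mu\ge\mu_0$. Since $\tau^2\le\delta/h\le n^2$, there is an integer $l\in[1,n]$ with $(n/l)^2\approx\tau$.

Let $\phi=\sin(\pi lx)$ on the lines $y=bH$, $0<b<n$, and $\phi=0$ on the vertical edges. Then $\|\phi\|^2_\Gamma\le n$. Since $lh\le1/4$, the function $v=I^h(\sin(\pi lx)\sin(\pi y))$ satisfies $F(v)\gtrsim n$ and $\|v\|_{1,h}\lesssim l$. Thus $\|F\|^2_{V_h}\gtrsim\tau$.

For $u_0\in W_k$, two integrations by parts on each line give
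$$|F(u_0)|=\frac1{\pi^2l^2H}\Bigl|\sum_{a,b}J_{a,b}\sin(\pi laH)\Bigr|\lesssim\tau\Bigl(\sum_{a,b}J^2_{a,b}\Bigr)^{1/2}.$$
By Lemma 5.2, $\|F\|^2_{V_0}\lesssim\tau^2/\mu=\delta/H$. The local spaces contribute at most $C\delta n=C\delta/H$, and Lemma 5.1 concludes the proof. ∎

### 5.2. The sawtooth partition

Let $\eta=1/(4Mk)$, where $M$ is a large absolute integer fixed in the next proof. Define
$$s(x)=\operatorname{dist}(x,\eta\mathbb Z)\quad\text{for }\tfrac14\le x\le\tfrac34,\qquad s(x)=0\quad\text{otherwise}.$$
Start from the partition into $n\times n$ squares, with $n\ge2$. In coordinates scaled by $H$, replace every interior horizontal side by the graph $y=s(x)$ and every interior vertical side by the graph $x=s(y)$. The slopes are at most one, so A2 holds uniformly in $k$ and $M$. We take $\eta H/h$ to be an integer, so that the mesh resolves the teeth.

**Lemma 5.3.** *Let $k^2\le H/h$, and let $\mu=H/(hk^2)$ exceed a fixed constant $\mu_0$. If the bottom and left sides of $\Omega_i$ are interior, then*
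$$|u_0|^2_{1,\Omega_i}\gtrsim\mu\max_{\nu,\nu'\in S_i}|u_0(\nu)-u_0(\nu')|^2\qquad\forall u_0\in V_0^\Pi.$$

*Proof.* We use the notation of Section 4.3, with vertices at the corners of the unit square. Normalize so that the vertex values have minimum zero and maximum one. It suffices to prove
$$|\psi-\Pi_k\psi|^2_{1,D}\gtrsim\eta.\tag{5.3}$$
Indeed, (4.6) then gives $\|g-\Pi_k\psi\|_{\partial D}\gtrsim1/k$, and Lemma 4.3 gives $\mu\lesssim1+|u_0|^2_{1,D}$.

To prove (5.3), we show that $\psi$ oscillates across the teeth and that a polynomial of degree $k$ cannot follow it. The constants in the rest of the proof do not depend on $M$.

*Step 1: the harmonic function.* Let $\beta$ be the bilinear function with the given vertex values. Then $|g-\beta|\lesssim\eta$ on $\partial D$, and the maximum principle gives $|\psi-\beta|\lesssim\eta$ in $D$. The function $U(x,y)=\psi(x,y)-\beta(x,0)$ is harmonic, and by (3.1) it vanishes on the bottom edge.

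Along some side of the square, the vertex values differ by at least $1/2$. After exchanging $x$ and $y$ and changing sign if necessary, the affine function $x\mapsto\partial_y\beta$ is at least $c$ on one of the intervals $I=[1/4,3/8]$ or $I=[5/8,3/4]$. Hence
$$U\ge cy-C\eta\qquad\text{on }R=\{x\in I,\ s(x)<y<1/2\}.$$
Let $I'$ be the middle half of $I$, and let $x_j=j\eta$. We claim that, for large $M$,
$$U(x_j,y)\gtrsim\eta\qquad\text{for }x_j\in I',\quad\eta/4<y<\eta/2.\tag{5.4}$$

Write $U=U_+-U_-$, where $U_\pm$ is harmonic in $R$ with boundary values $\max\{\pm U,0\}$. We have $U_+\ge U\ge\eta$ at a point $(x_j,C'\eta)$. Harnack's inequality along the vertical segment below this point gives $U_+\gtrsim\eta$ at the points in (5.4).

The boundary values of $U_-$ vanish on the teeth and on the top of $R$, and are $O(\eta)$ on its vertical sides. Thus $U_-$ is at most $C\eta$ times the harmonic measure of the vertical sides in the rectangle $I\times(0,1/2)$. For $x\in I'$ this harmonic measure is $O(y)$. Therefore $U_-\lesssim\eta^2$ at the same points, and (5.4) follows.

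*Step 2: a functional that detects the teeth.* Choose $\zeta\in C^k(\mathbb R)$ supported in $I'$ and equal to one on an interval of fixed length, with
$$0\le\zeta\le1,\qquad|\zeta'|\le C,\qquad|\zeta^{(m)}|\le(Ck)^m\quad(m\le k).$$
Such a cutoff is obtained by convolving an indicator function with one averaging kernel of width $c$ and $k$ averaging kernels of width $c/k$; see [17, Section 1.3]. For $\eta/4<y<\eta/2$, define
$$T_y(v)=\sum_j\bigl[2(\zeta v)(x_j,y)-(\zeta v)(x_j-y,y)-(\zeta v)(x_j+y,y)\bigr].$$
The points $(x_j\pm y,y)$ that contribute to this sum lie on the teeth, where $U=0$. By (5.4), $T_y(U)\ge c_1$ for a constant $c_1>0$.

*Step 3: the polynomial.* Let $P=\Pi_k\psi-\beta(x,0)\in\mathcal P_k$, so that $\|P\|_D\lesssim1$. A Legendre expansion on a fixed square inside $D$ shows that $|P|\le C^k$ for complex $x$ and $y$ of modulus at most two. Cauchy's estimates and Leibniz's rule then give $|\partial_x^k(\zeta P)|\le(Ck)^k$. By Poisson summation, for every shift $t$,
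$$\Bigl|\sum_j(\zeta P)(x_j+t,y)-\frac1\eta\int\zeta P\,dx\Bigr|\le\frac1\eta\sum_{m\ne0}\Bigl(\frac{Ck\eta}{2\pi|m|}\Bigr)^k\lesssim k\,(C/M)^{k-1}.$$
The integrals cancel in $T_y(P)$. We can therefore fix $M$ so that $|T_y(P)|\le c_1/2$ for all $k\ge2$.

*Step 4: conclusion.* The error $\varepsilon=\psi-\Pi_k\psi=U-P$ satisfies
$$\frac{c_1}2\le T_y(\varepsilon)\le\sum_j\int_{x_j-y}^{x_j+y}|\partial_x(\zeta\varepsilon)|\,dx.$$
The segments that meet the support of $\zeta$ are disjoint and lie in $D$. We integrate over $y\in(\eta/4,\eta/2)$ and apply the Cauchy–Schwarz and Poincaré inequalities. This gives $\eta\lesssim\eta^{1/2}|\varepsilon|_{1,D}$, which is (5.3). ∎

*Proof of Theorem 3.2(a).* By (5.1), we may assume $\mu\ge\mu_0$. Let $\phi=1$, so that $\|\phi\|^2_\Gamma\lesssim n$. Testing with $I^h(\sin(\pi x)\sin(\pi y))$ gives $\|F\|^2_{V_h}\gtrsim n^2$.

Let $u_0\in V_0^\Pi$ have vertex values $\alpha_{a,b}$. Since $\alpha_{n,b}=0$, the discrete Friedrichs inequality and Lemma 5.3 give
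$$F(u_0)^2\lesssim\sum_{a,b=1}^{n-1}\alpha^2_{a,b}\le n^2\sum_{a,b=1}^{n-1}(\alpha_{a+1,b}-\alpha_{a,b})^2\lesssim\frac{n^2}\mu\|u_0\|^2_{1,h}.$$
Lemma 5.1 yields $\kappa(V_0^\Pi)\gtrsim(\delta H+1/\mu)^{-1}$. The assumption $H^{-2}\ge\delta/h$ implies $\delta H\le h/H\le1/\mu$, and the proof is complete. ∎

## 6. Conclusions and final remarks

Under A1–A3, we have determined the worst-case effect of replacing harmonic extensions by polynomials in the vertex coarse space. To guarantee $\kappa=O(H/\delta)$, a degree of order $(\delta/h)^{1/2}$ is necessary and sufficient for the elliptic projection. A degree of order $(\delta/h)^{1/3}$ is sufficient for the least-energy polynomials with untruncated edge values, and it is necessary for every choice of polynomials.

These bounds are consistent with the good results reported for $k=2$. When the overlap is a fixed number of element layers, a fixed degree already gives the optimal order, and all the tables of [9] have $\delta/h\le8$. In [9, Table 4], for METIS subdomains, the condition number for $k=2$ exceeds the one for harmonic extensions by $0.24$ at $H/h=12$ and by $2.52$ at $H/h=32$. We have not carried out new experiments.

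Theorem 3.1 concerns the exact projection. An implementation that approximates the interior moments of $\psi_\nu$ is still subject to Theorem 3.2(b) and (c). Our lower bounds are worst-case statements, and a particular partition can behave better. The corresponding exponents for John subdomains and in three dimensions remain open.

## References

1. A. Aguilar-Pineda, L. F. Amey, A. Angulo-Paniagua, and J. G. Calvo, *Coarse spaces for virtual element methods on irregular 3D subdomain decompositions*, arXiv:2512.07181, 2025.
2. I. Babuška and M. Suri, *The optimal convergence rate of the p-version of the finite element method*, SIAM J. Numer. Anal., 24 (1987), pp. 750–776.
3. S. Badia and J. Manyer, *Geometric multigrid preconditioners for conforming finite element methods on arbitrarily agglomerated meshes*, arXiv:2611.06012, 2026.
4. T. Bevilacqua, A. Klawonn, M. Lanser, and A. Wasiak, *Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D*, arXiv:2610.18502, 2026.
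5. P. E. Bjørstad, M. Dryja, and E. Vainikko, *Additive Schwarz methods without subdomain overlap and with new coarse spaces*, in Domain Decomposition Methods in Sciences and Engineering, Wiley, 1997, pp. 141–157.
6. S. C. Brenner, *Lower bounds for two-level additive Schwarz preconditioners with small overlap*, SIAM J. Sci. Comput., 21 (2000), pp. 1657–1669.
7. J. G. Calvo, *On the approximation of a virtual coarse space for domain decomposition methods in two dimensions*, Math. Models Methods Appl. Sci., 28 (2018), pp. 1267–1289.
8. J. G. Calvo, *An overlapping Schwarz method for virtual element discretizations in two dimensions*, Comput. Math. Appl., 77 (2019), pp. 1163–1177.
9. J. G. Calvo and C. Herrera, *A two-level preconditioner for discontinuous virtual element methods with irregular subdomains*, arXiv:2610.18580, 2026.
10. L. Chen and J. Huang, *Some error analysis on virtual element methods*, Calcolo, 55 (2018), article 5.
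11. C. R. Dohrmann and O. B. Widlund, *An alternative coarse space for irregular subdomains and an overlapping Schwarz algorithm for scalar elliptic problems in the plane*, SIAM J. Numer. Anal., 50 (2012), pp. 2522–2537.
12. C. R. Dohrmann and O. B. Widlund, *On the design of small coarse spaces for domain decomposition algorithms*, SIAM J. Sci. Comput., 39 (2017), pp. A1466–A1488.
13. M. Dryja, M. V. Sarkis, and O. B. Widlund, *Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions*, Numer. Math., 72 (1996), pp. 313–348.
14. M. S. Floater, *Generalized barycentric coordinates and applications*, Acta Numer., 24 (2015), pp. 161–214.
15. P. Goetgheluck, *Markov's inequality on locally Lipschitzian compact subsets of $\mathbb R^N$ in $L^p$-spaces*, J. Approx. Theory, 49 (1987), pp. 303–310.
16. I. G. Graham, P. O. Lechner, and R. Scheichl, *Domain decomposition for multiscale PDEs*, Numer. Math., 106 (2007), pp. 589–626.
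17. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
18. D. Jerison and C. E. Kenig, *The Neumann problem on Lipschitz domains*, Bull. Amer. Math. Soc., 4 (1981), pp. 203–207.
19. D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.
20. J. Mandel, M. Brezina, and P. Vaněk, *Energy optimization of algebraic multigrid bases*, Computing, 62 (1999), pp. 205–228.
21. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
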